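# Precision Matrix Estimation for Multiple Compositional Vectors without Within-Domain Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods that infer dependence among absolute abundances from compositional data usually assume a sparse network inside each composition. We show that observing several compositions, or domains, can make this assumption unnecessary. We bound only the number of cross-domain edges per taxon. We also impose a regularity condition, which holds for almost all parameter values when interacting domains are joined through sufficiently many taxa. The precision matrix of the log absolute abundances is then exactly identifiable if and only if every domain interacts with at least two others. With two interacting domains, the cross-domain network is identifiable and exactly three parameters are not. We next consider Gaussian models with bounded variances and precision eigenvalues, a bounded number of cross-domain edges of order $\theta$, and quantitative regularity. For $n$ samples of $p$ taxa and suitable class constants, the minimax entrywise risk for the whole covariance matrix is of order $\min\{1,\ \theta^{-1}\sqrt{(\log p)/n}+\theta^{-2}n^{-1/2}\}$ if every domain has at least two partners. It is of order one if some domain has a single partner. The optimal rate is attained by linear programming followed by one nonconvex fit whose dimension does not depend on $p$.

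*Key words and phrases:* Compositional data analysis, cross-domain networks, graphical models, identifiability, minimax rate.

## 1. Introduction

Sequencing measures relative abundances within a domain such as bacteria, fungi or viruses, whereas ecological questions concern absolute abundances. The total load of each domain is lost, although it can differ tenfold between healthy people (Vandeputte et al., 2017). Three difficulties follow: (i) dependence among absolute abundances is not identifiable without a structural assumption; (ii) the usual assumption, sparsity, is doubtful within a domain, whose taxa share a load and a habitat; and (iii) every additional domain brings another unobserved load.

For one compositional vector, SPIEC-EASI (Kurtz et al., 2015) and gCoda (Fang et al., 2017) estimate a sparse precision matrix. Cao, Lin and Li (2019) prove approximate identifiability of sparse covariance matrices. They also show that a bound on the number of edges guarantees exact identifiability only if it is below $(p-1)/2$. Zhang, Wang and Lin (2025) treat sparse precision matrices, with an identification error that vanishes as $p$ grows.

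For several vectors, Tipton et al. (2018) and Fang (2023) extend the first two methods, and Brunner, Robinson and Chain (2023) document the errors caused by unknown loads. The closest theory is that of Zhang, Fang and Hu (2026). They assume bounded eigenvalues and sparse columns of $\ell_1$-norm at most $M_p$. Their Amcoda estimator then has entrywise error of order at most $M_p\sqrt{(\log p)/n}+M_p^2\sqrt p/p_d$, where $p_d$ is the size of the smallest domain. In all of this work the entire network is sparse, and additional domains are an additional difficulty. It does not address whether the domains carry information about one another's loads.

In this paper, we show that they do, and that this information can replace within-domain sparsity. Suppose that each taxon has boundedly many cross-domain edges and that a regularity condition holds. Then one partner for every domain identifies the cross-domain network. Two partners for every domain are necessary and sufficient to identify the whole precision matrix, and hence also the covariances between loads and taxa. For Gaussian data with boundedly many cross-domain edges, under Conditions 1–3 below, we propose an estimator called Xcoda and prove that it is minimax optimal in $n$, $p$ and the edge strength $\theta$. For fixed $\theta$, its rate is that of the sample covariance matrix of the unobserved absolute abundances.

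Several earlier ideas are used. That three groups of variables can determine a low-rank matrix, while two leave an ambiguity, is classical in factor analysis (Anderson and Rubin, 1956; Tucker, 1958; Browne, 1980). Here the groups are also linked by edges in unknown positions, and the classical splitting argument can fail (Section 4). Sparse and low-rank parts of a precision matrix are separated by Chandrasekaran, Parrilo and Willsky (2012), who need the whole conditional network to be sparse. Liu et al. (2016) learn between-group edges without within-group sparsity when all variables are observed. Our screening step uses the Dantzig selector (Candès and Tao, 2007).

Section 2 gives the model and the estimator. Section 3 states the main results, Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Methods

### 2.1 Preliminaries

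We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. A vector is $m$-sparse if it has at most $m$ nonzero entries. The vector of ones is $\mathbf 1$, the indicator of a set $B$ is $\mathbf 1_B$, and $e_i$ is a coordinate vector.

The $p$ taxa form $d\ge2$ domains $B_1,\dots,B_d$ of sizes $p_1\ge\dots\ge p_d$. The letters $a,b,c,g$ index domains and $i,j,l,o$ index taxa. When it selects taxa, a subscript $a$ stands for $B_a$ and $-a$ for its complement. The log absolute abundances $Y\in\mathbb R^p$ have covariance $\Sigma=(\sigma_{ij})$ and precision $\Omega=\Sigma^{-1}=(\omega_{ij})$. We observe $n$ independent copies of $X$, where
$$X_j=\exp(Y_j)\Big/\sum_{l\in B_a}\exp(Y_l),\qquad j\in B_a .$$

Let $R=(\mathbf 1_{B_1},\dots,\mathbf 1_{B_d})$, $Q=R(R^\top R)^{-1/2}$ and $G=I-QQ^\top$. Observing $X$ amounts to observing $Z=G\log X=GY$, whose covariance is $\Gamma=G\Sigma G$. By Proposition 1 of Zhang, Fang and Hu (2026), the Moore–Penrose inverse $\Theta$ of $\Gamma$ is
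$$\Theta=\Omega-WKW^\top,\qquad W=\Omega Q,\quad K=(Q^\top\Omega Q)^{-1}.\tag{2.1}$$
Two precision matrices are *equivalent* if they have the same $\Gamma$. For Gaussian $Y$ with a given mean, this says that they give the same law of $X$.

The *cross part* $\Omega^\times$ is $\Omega$ with its $d$ diagonal blocks set to zero. Its nonzero entries are the *cross edges*, and $S=S(\Omega)$ is the set of taxa that have one. For an integer $s\ge1$, define
$$\mathcal C_s=\{\Omega\succ0:\ \text{every row of }\Omega^\times\text{ is }s\text{-sparse}\}.$$
The diagonal blocks may be dense. A function of $\Omega$ is *identified* if it has the same value at all members of $\mathcal C_s$ equivalent to $\Omega$. In particular, the positions of the cross edges are not assumed known.

The *domain graph* $H$ joins $a\ne b$ when $\Omega_{ab}\ne0$. Write $N(a)$ for the neighbors of $a$, $N[a]=N(a)\cup\{a\}$ and $\delta(H)=\min_a|N(a)|$.

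**Proposition 1.**

*(a) A matrix $\Omega'\succ0$ is equivalent to $\Omega$ if and only if $\Omega'=\Theta+UU^\top$ for some $U\in\mathbb R^{p\times d}$.*

*(b) Fix $a$. Write $\Omega\mathbf 1_{B_a}=x+w$, with $x$ supported on $B_a$ and $w$ outside $B_a$, and let $m=\mathbf 1_{B_a}^\top x$. If $\mathbf 1_{B_a}^\top v\neq0$, then $\Omega-(x+w)(x+w)^\top/m+vv^\top$ is positive definite and equivalent to $\Omega$. In particular, for every $t>0$, so is*
$$\Omega_t^*=\Omega+m^{-1}\{(t^2-1)xx^\top+(t^{-2}-1)ww^\top\}.\tag{2.2}$$

Equation (2.2) explains the role of two partners. If $w$ lies in one domain, changing $t$ alters only diagonal blocks. If $w$ meets two domains, then $ww^\top$ creates many edges between them, which sparsity of the cross part can rule out.

Put $h=2s(d+1)$ and $w_{ab}=\Omega_{ab}\mathbf 1$. We call $\Omega$ *regular* if, for each $a$, the vectors $w_{ab}$, $b\in N[a]$, remain linearly independent after any $h$ or fewer coordinates are deleted.

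**Proposition 2.** *Let $p_d\ge h+d$, and let $\mathcal G$ be a graph of cross edges with degree at most $s$. Suppose that whenever $\mathcal G$ joins $B_a$ to $B_b$, at least $h+d$ taxa of $B_a$ have a neighbor in $B_b$. Then Lebesgue-almost every $\Omega\succ0$ whose cross part is supported on $\mathcal G$ is regular.*

For estimation with $p\gg n$, fix an integer $k$ and constants $r\ge1$ and $0<\gamma\le1$. The edge scale $\theta\in(0,1]$ may tend to zero.

**Condition 1.** $\Omega\in\mathcal C_s$, $|S|\le k$, $\|\Omega\|\le r$, $\max_i\sigma_{ii}\le r$ and $\|\Omega^\times\|_{\max}\le\theta$.

**Condition 2.** For every domain $a$:

(i) $\big\|\sum_{b\in N(a)}\xi_bw_{ab}-u\big\|\ge\gamma\theta\|\xi\|$ for all $\xi\in\mathbb R^{N(a)}$ and all $h$-sparse $u$;

(ii) $\|G_{aa}\Sigma_{aa}y\|_\infty\ge\gamma\|y\|$ for all $2k$-sparse $y$.

**Condition 3.** Every nonzero entry of $\Omega^\times$ has absolute value at least $\gamma\theta$.

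Condition 2(i) involves only cross edges. Condition 2(ii) says that every combination of a few log abundances is correlated with some log-ratio in its domain. The largest eigenvalue of $\Sigma$ may be of order $p$, so strongly varying loads are allowed. Let $\mathcal V_H$ be the set of matrices with domain graph $H$ that satisfy Conditions 1–3.

### 2.2 Xcoda: Estimation through cross-domain edges

Split the sample in half, and let $\widehat\Gamma$ and $\widetilde\Gamma$ be the two sample covariance matrices of $Z$. For a sufficiently small constant $\nu=\nu(d,k,s,r,\gamma)>0$, set
$$\lambda=\nu\theta,\quad \lambda_1=10r\sqrt k\,\lambda,\quad\lambda_2=12kr\lambda_1,\quad\lambda_3=2(\lambda_1+r\lambda_2)/\gamma .$$

*Step 1 (screening).* The regression of an outside variable $Z_j$ on the log-ratios of $B_a$ is generally dense, because it must stand in for the missing load. In a suitable combination $Z_j-\rho Z_l$ the load cancels. For each $a$, all $j,l\notin B_a$ and all $\rho\in[-1,1]\cap\lambda\mathbb Z$, solve
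$$\min_{u\in\mathbb R^{B_a}}\|u\|_1\quad\text{s.t.}\quad \mathbf 1^\top u=0,\ \ \|u\|_1\le4r\sqrt k,\ \ \|\widehat\Gamma_{aj}-\rho\widehat\Gamma_{al}-\widehat\Gamma_{aa}u\|_\infty\le\lambda_1.\tag{2.3}$$
Accept a solution if its entries other than the $k$ largest in absolute value have $\ell_1$-norm at most $\lambda_2$. Let $\widehat S$ contain every $i$ with $|u_i|>\lambda_3$ in some accepted solution.

*Step 2 (reference taxa).* For $o\in B_a\setminus\widehat S$, let $\widehat v_o$ minimize $v^\top\widehat\Gamma v$ over $v=e_o-q$, where $q$ is supported on $\widehat S\cap B_a$ and sums to one. Choose $o_a$ to maximize $\max_{j\notin B_a}|\widehat v_o^\top\widehat\Gamma e_j|$. Put $T=\widehat S\cup\{o_1,\dots,o_d\}$, and let $R_T,G_T$ be the analogues of $R,G$ on $T$.

*Step 3 (fit on $T$).* Let $\check\Omega$ minimize $\|G_T(\Omega'^{-1}-\widetilde\Gamma_{TT})G_T\|$ over matrices $\Omega'\in\mathcal C_s$ indexed by $T$ that have eigenvalues in $[1/(r|T|),r]$, $\|\Omega'^\times\|_{\max}\le\theta$ and $S(\Omega')\subseteq\widehat S$. Its cross part, padded with zeros, is $\widehat\Omega^\times$.

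*Step 4 (extension).* For $i\in B_a$, let $V_i=Z_i-Z_{o_a}$, and let $\widetilde f_i=(\widetilde{\operatorname{Cov}}(V_l,V_i))_{l\in T}$ be computed from $\widetilde\Gamma$. Define
$$\widehat\beta_i=\arg\min_{\beta\in\mathbb R^d}\big\|\{\check\Omega(\widetilde f_i+R_T\beta)\}_{T\setminus B_a}\big\| .$$
For $i\in B_a$ and $j\in B_b$, possibly with $a=b$, set
$$\widehat\sigma_{ij}=\widetilde{\operatorname{Cov}}(V_i,V_j)+\widehat\beta_{i,b}+\widehat\beta_{j,a}+(\check\Omega^{-1})_{o_ao_b},\tag{2.4}$$
truncated to $[-r,r]$. If a step is undefined or $|\widehat S|>k$, the affected output is zero.

The procedure does not use $H$. Step 1 consists of $O(p^2/\theta)$ linear programs. Step 3 is nonconvex, but involves at most $k+d$ taxa.

## 3. Theoretical properties

Our first result settles identifiability and uses only second moments.

**Theorem 1.** *Let $\Omega\in\mathcal C_s$.*

*(a) If $\delta(H)\le1$, then $\Omega$ is not identified. If some domain is isolated in $H$ and some taxon outside it has fewer than $s$ cross edges, then $\Omega^\times$ is not identified either.*

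*(b) If $\Omega$ is regular and $\delta(H)\ge1$, then $\Omega^\times$ is identified.*

*(c) If $\Omega$ is regular and $\delta(H)\ge2$, then $\Omega$ is identified.*

*(d) Let $d=2$, let $\Omega$ be regular with $\Omega_{12}\ne0$, and let $U_1,U_2$ be the row blocks of $WK^{1/2}$. The members of $\mathcal C_s$ equivalent to $\Omega$ are exactly the positive definite matrices*
$$\Omega+\operatorname{diag}\{U_1(P-I)U_1^\top,\ U_2(P^{-1}-I)U_2^\top\},\qquad 0\prec P\in\mathbb R^{2\times2}.$$

Thus a regular precision matrix is identified if and only if every domain has at least two partners. The positive statements follow from a dimension-free stability inequality, in which only one of the two matrices needs to be regular.

**Theorem 2.** *Let $\Omega,\Omega'\in\mathcal C_s$ have eigenvalues in $[1/r,r]$ and cross parts of spectral norm at most $r\theta$, where $0<\theta\le1$. Let $W$ and $H$ be those of $\Omega$. Suppose that*
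$$\|W_a\xi-u\|\ge\gamma\big(|\xi_a|+\theta\|\xi_{N(a)}\|\big)\tag{3.1}$$
*for all $a$, all $\xi\in\mathbb R^d$ and all $h$-sparse $u$ supported in $S(\Omega)\cup S(\Omega')$. Then, with $C=C(d,s,r,\gamma)$,*
$$\|\Omega'^\times-\Omega^\times\|\le C\|\Gamma'-\Gamma\|\ \text{ if }\delta(H)\ge1,\qquad \|\Omega'-\Omega\|\le C\theta^{-2}\|\Gamma'-\Gamma\|\ \text{ if }\delta(H)\ge2 .$$

From now on $Y$ is Gaussian. A first consequence places no bound on the total number of cross edges.

**Corollary 1.** *Let $\Omega\in\mathcal C_s$ have eigenvalues in $[1/r,r]$ and $\delta(H)\ge2$, and let (3.1) hold with $\theta=1$ for all $h$-sparse $u$. Let $\bar\Omega$ minimize $\|\Gamma'-\widehat\Gamma\|$ over members $\Omega'$ of $\mathcal C_s$ with eigenvalues in $[1/r,r]$. Then $\mathbb E\|\bar\Omega-\Omega\|\le C(d,s,r,\gamma)\sqrt{p/n}$.*

In the remaining results, $C$ depends only on $(d,k,s,r,\gamma)$. Define
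$$\psi_n=\min\left\{1,\ \frac1\theta\sqrt{\frac{\log p}{n}}+\frac1{\theta^2\sqrt n}\right\}.$$

**Theorem 3.** *Let $\Omega\in\mathcal V_H$.*

*(a) If $\delta(H)\ge1$ and $n\ge C\theta^{-2}\log p$, then $\mathbb E\|\widehat\Omega^\times-\Omega^\times\|_{\max}\le Cn^{-1/2}$. Thresholding $\widehat\Omega^\times$ at $\gamma\theta/2$ recovers the signed support of $\Omega^\times$ with probability at least $1-Ce^{-n\theta^2/C}$.*

*(b) If $\delta(H)\ge2$, then $\mathbb E\|\widehat\Sigma-\Sigma\|_{\max}\le C\psi_n$.*

**Theorem 4.** *Let $k\ge d(d-1)(h+1)$, $r\ge4$, $\gamma\le1/(512k^2)$ and $p_d>2k$. With the infimum taken over all estimators based on the compositions,*
$$\inf_{\bar\Sigma}\sup_{\Omega\in\mathcal V_H}\mathbb E\|\bar\Sigma-\Sigma\|_{\max}\ \ge\ \begin{cases}\psi_n/C,&\delta(H)\ge2,\\ 1/C,&\delta(H)=1.\end{cases}$$

Theorems 3 and 4 determine the minimax rate, with no identification error when $\delta(H)\ge2$. The term $\theta^{-1}\sqrt{(\log p)/n}$ is the cost of learning how each taxon covaries with the loads. The term $\theta^{-2}n^{-1/2}$ is the cost of learning the variance of a load, which is visible only through the product $ww^\top$ in (2.2). When $\delta(H)=1$, no sample size or dimension gives consistency for $\Sigma$.

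Condition 3 can be dropped at the price of a factor $\sqrt{\log p}$ and an exhaustive search.

**Corollary 2.** *Let $\Omega$ satisfy Conditions 1–2 with $\delta(H)\ge2$, and let $\Omega'$ satisfy Condition 1. Then*
$$\|\Sigma'-\Sigma\|_{\max}\le C\theta^{-2}\|\Gamma'-\Gamma\|_{\max}.$$
*Hence minimizing $\|\Gamma'-\widehat\Gamma\|_{\max}$ under Condition 1 estimates $\Sigma$ with entrywise risk at most $C\theta^{-2}\sqrt{(\log p)/n}$.*

## 4. Examples

**Strongly varying loads.** Take $d=3$ and $s=1$, and join each pair of domains by nine disjoint edges, using different taxa for different pairs. Let $M$ be the adjacency matrix of these edges and let $\Omega=(I+RR^\top)^{-1}+\eta\theta M$ for a small constant $\eta$. Text S6 verifies Conditions 1–3 for $k=54$ and $p_3>108$. Taxa in one domain have covariance close to $1$, while the corresponding entry of $\Gamma$ is close to $0$. So $\Gamma$ is a poor proxy for $\Sigma$ however large $p$ is, but Xcoda estimates $\Sigma$ at the rate $\psi_n$.

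**Dense within-domain dependence.** Suppose that $\Sigma_{aa}=\Psi+\tau\mathbf 1\mathbf 1^\top$ with $\tau\ge0$, $\Psi\succeq I/r$ and $\mathbf 1^\top\Psi\mathbf 1\le p_a^2/(8kr)$. The matrix $\Psi$ may be dense and contain strong factors. For $2k$-sparse $y$, the Cauchy–Schwarz inequality gives
$$y^\top G_{aa}\Sigma_{aa}y=y^\top\Psi y-(\mathbf 1^\top y)(\mathbf 1^\top\Psi y)/p_a\ge y^\top\Psi y/2\ge\|y\|^2/(2r).$$
Hence Condition 2(ii) holds with $\gamma=1/(2r\sqrt{2k})$.

**Four domains.** For regular $\Omega$, a four-cycle of domains gives identification. A triangle with a pendant domain does not, although it has as many interacting pairs. The Anderson–Rubin argument, applied to whole domains, does not cover the cycle. It would remove one domain and split the rest into two sets on which $W$ has rank four, but each such set needs two domains.

**Too few edges.** Suppose that at most $s$ outside taxa have a neighbor in $B_a$, and that each of them has fewer than $s$ cross edges. For $i\in B_a$ and $\tau>0$, replacing $Y$ by $Y+\tau Y_i\mathbf 1_{B_a}$ preserves $X$, and any new cross edge joins $i$ to one of those taxa. The new precision matrix is in $\mathcal C_s$, so $\Omega$ is not identified. A requirement of order $s$, as in Proposition 2, is therefore needed.

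## 5. Conclusion

Sparse cross-domain edges can reveal the loads that normalization removes. Under regularity, two domains determine the network between them, and recovering the whole precision matrix requires two partners for every domain. This gives a statistical reason to profile a third domain, as Haak et al. (2021) did with viruses.

The results have limits. A hidden factor that drives the loads of several domains generally makes the cross blocks dense and is excluded. Some exclusion of this kind is necessary, since adding any random vector in the range of $R$ to $Y$ leaves $X$ unchanged. Regularity excludes pairs of domains joined by very few edges. The constants are not optimized, the tuning uses the class parameters, and we do not give an algorithm for Step 3 that is polynomial in $k$. Count data with zeros and numerical performance remain to be studied.

## Supplementary Materials

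Throughout, $O(t)$ denotes a scalar, vector or matrix of norm at most $Ct$. We use two standard bounds for Gaussian sample covariances with bounded variances (Vershynin, 2018, Sections 2.8 and 4.7):
$$\mathbb P(|\widehat\Gamma_{ij}-\Gamma_{ij}|>t)\le Ce^{-n\min(t,t^2)/C},\qquad \mathbb E\|\widehat\Gamma-\Gamma\|\le C\|\Gamma\|\sqrt{p/n}\ \ (p\le n).\tag{S.1}$$
The first gives $\mathbb E\|\widehat\Gamma-\Gamma\|_{\max}\le C\sqrt{(\log p)/n}$ when $\log p\le n$.

### S1. Proofs of Propositions 1 and 2

*Proposition 1(a).* Necessity follows from (2.1) for $\Omega'$. Conversely, let $\Omega'=\Theta+UU^\top\succ0$. Since $\Theta Q=0$, we have $Q^\top\Omega'Q=(Q^\top U)(Q^\top U)^\top$, so $Q^\top U$ is invertible. Then $W'K'W'^\top=UU^\top$, and $\Theta'=\Theta$.

*Proposition 1(b).* Let $\Pi$ and $\Pi_a$ be the orthogonal projections onto the ranges of $\Omega^{1/2}R$ and $\Omega^{1/2}\mathbf 1_{B_a}$, and let $u=x+w$. Then $WKW^\top=\Omega^{1/2}\Pi\Omega^{1/2}$ and $uu^\top/m=\Omega^{1/2}\Pi_a\Omega^{1/2}$. Hence $WKW^\top-uu^\top/m$ is positive semidefinite of rank $d-1$. Also $\Omega-uu^\top/m$ is positive semidefinite with kernel spanned by $\mathbf 1_{B_a}$. The stated matrix is therefore positive definite and has the form in (a). Taking $v=(tx+w/t)/\sqrt m$ gives (2.2). ∎

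*Proposition 2.* Almost surely, $H$ is the domain graph induced by $\mathcal G$. Fix $a$ and delete at most $h$ taxa of $B_a$. We can choose distinct remaining taxa $i_b$, $b\in N[a]$, such that $i_b$ has a neighbor in $B_b$ for $b\ne a$. The minor of $(w_{ab})_{b\in N[a]}$ on these rows is a polynomial in the free entries of $\Omega$. Set $\omega_{i_ai_a}$ and one edge from each $i_b$ into $B_b$ equal to one, and all other entries to zero. The minor then equals one, so the polynomial is nonzero almost everywhere. There are finitely many choices of $a$ and of the deleted set. ∎

### S2. Proofs of Theorem 2 and Corollary 1

Let $\Delta=\Omega'-\Omega$ and $\epsilon=\|\Gamma'-\Gamma\|$. We may assume that $\epsilon/\theta$ is below a small constant. Otherwise both claims follow from $\|\Delta^\times\|\le2r\theta$ and $\|\Delta\|\le r$.

Since $\Theta'-\Theta=\Theta'(\Gamma-\Gamma')\Theta$, equation (2.1) gives
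$$\Delta=W'K'W'^\top-WKW^\top+O(\epsilon).\tag{S.2}$$
Thus for every $z$ there is $\xi\in\mathbb R^d$ with
$$\Delta z=W\xi+O(\epsilon\|z\|+\|W'^\top z\|).\tag{S.3}$$
Call $u$ *admissible* if it is $h$-sparse and supported in $S(\Omega)\cup S(\Omega')$. We have $\|W_a\xi\|\le r(|\xi_a|+\theta\|\xi_{N(a)}\|)$. Together with (3.1), this shows for admissible $u$ that
$$W_a\xi=u+O(t)\quad\Longrightarrow\quad u=O(t)\ \text{ and }\ \xi_{N[a]}=O(t/\theta).\tag{S.4}$$
We also use the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). A matrix of rank $q$ has $q$ rows of which every row is a combination with coefficients in $[-1,1]$. This follows from Cramer's rule by choosing $q$ rows that span the largest volume.

**Step 1: most cross entries of $\Delta$ are small.** Fix $a$ and apply the principle to $W'_a$. We get $J\subseteq B_a$ with $|J|\le d$ and coefficients $|\rho_{il}|\le1$ such that, for every $i\in B_a$, the vector $z=e_i-\sum_{l\in J}\rho_{il}e_l$ satisfies $W'^\top z=0$.

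For $g\ne a$, the vector $(\Delta z)_g$ is admissible, because columns of $\Delta^\times$ are $2s$-sparse. By (S.3) and (S.4),
$$\Delta_{ji}=\sum_{l\in J}\rho_{il}\Delta_{jl}+O(\epsilon),\qquad i\in B_a,\ j\notin B_a .$$
Now apply the principle to the rows of $\Delta_{-a,J}$. This gives a set $J'$ of at most $d$ taxa outside $B_a$ and coefficients $|\pi_{jj'}|\le1$ with $\Delta_{j,J}=\sum_{j'\in J'}\pi_{jj'}\Delta_{j',J}$. Using the last display for both $j$ and $j'$ yields
$$\Delta_{ji}=\sum_{j'\in J'}\pi_{jj'}\Delta_{j'i}+O(\epsilon).$$

Let $F_a$ be the set of $i\in B_a$ with $\Delta_{j'i}\neq0$ for some $j'\in J'$, and let $I_a=B_a\setminus F_a$. Then $|F_a|\le2sd$, and every vector supported on $F_a$ is admissible. The entries of $\Delta_{-a,I_a}$ are $O(\epsilon)$, and its rows and columns are $2s$-sparse. Hence
$$(\Delta z)_{-a}=O(\epsilon\|z\|)\quad\text{for all $z$ supported on }I_a.\tag{S.5}$$

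**Step 2: dual vectors for $W'$.** Take the rows $I_g$ and columns $N[g]$ of $W$, and divide the columns in $N(g)$ by $\theta$. By (3.1), this matrix has smallest singular value at least $\gamma$. The columns of $W_g$ outside $N[g]$ vanish. So for $c\in N[g]$ there is $z_{gc}$ supported on $I_g$ with $W^\top z_{gc}=e_c$, where $z_{gg}=O(1)$ and $z_{gc}=O(1/\theta)$.

Since $W'^\top z=W^\top z+Q^\top\Delta z$, (S.5) gives
$$W'^\top z_{gc}=e_c+\alpha_{gc}e_g+O(\epsilon\|z_{gc}\|),\qquad \alpha_{gc}=O(\|z_{gc}\|).$$
We claim that $|1+\alpha_{gg}|\ge1/C$. Choose $b\in N(g)$, apply (S.2) to $z_{gg}$ and read off block $b$:
$$(1+\alpha_{gg})W'_bK'e_g=W_bKe_g+O(\epsilon).$$
By (3.1), $\|W_bKe_g\|\ge\gamma\theta K_{gg}\ge\gamma\theta/r$. The off-diagonal entries of $Q^\top\Omega'Q$ are $O(\theta)$, and hence so are those of its inverse $K'$. The columns of $W'_b$ other than column $b$ are also $O(\theta)$. Thus $W'_bK'e_g=O(\theta)$, and the claim follows because $\epsilon/\theta$ is small.

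Set $z'_{gg}=z_{gg}/(1+\alpha_{gg})$ and, for $c\in N(g)$, $z'_{gc}=z_{gc}-\alpha_{gc}z'_{gg}$. These vectors are supported on $I_g$ and satisfy
$$z'_{gg}=O(1),\quad W'^\top z'_{gg}=e_g+O(\epsilon),\qquad z'_{gc}=O(1/\theta),\quad W'^\top z'_{gc}=e_c+O(\epsilon/\theta).$$

**Step 3: the cross part.** Let $i\notin B_b$ and $g\in N(b)$, and put
$$z=e_i-\sum_{c\ne b}W'_{ic}z'_{cc}-W'_{ib}z'_{gb}.$$
Since $W'_{ib}=O(\theta)$, we have $z=O(1)$ and $W'^\top z=O(\epsilon)$. By (S.5), $(\Delta z)_b=(\Delta e_i)_b+O(\epsilon)$. The vector $(\Delta e_i)_b$ is admissible, so (S.3) and (S.4) show that it is $O(\epsilon)$. As $\Delta^\times$ has $2s$-sparse rows and columns, $\Delta^\times=O(\epsilon)$.

**Step 4: the diagonal blocks.** Let $\delta(H)\ge2$. Then every domain belongs to $N[b]$ for at least three values of $b$. By (S.4),
$$W_b\xi=O(t)\text{ for all but at most two }b\quad\Longrightarrow\quad\xi=O(t/\theta).\tag{S.6}$$

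Fix $c$ and $g\in N(c)$, and let $z=z'_{cc}-z'_{gc}$. By (S.3), $\Delta z=W\xi+O(\epsilon/\theta)$. By Step 3, $(\Delta z)_b=O(\epsilon/\theta)$ for $b\notin\{c,g\}$. So (S.6) gives $\Delta z=O(\epsilon/\theta^2)$. Since $(\Delta z'_{gc})_c=O(\epsilon/\theta)$ and $(\Delta z'_{cc})_{-c}=O(\epsilon)$, we conclude that
$$\Delta z'_{cc}=O(\epsilon/\theta^2).\tag{S.7}$$

Finally, let $y$ be a unit vector supported on $B_a$. Put $\zeta=W'^\top y$ and $z=y-\sum_c\zeta_cz'_{cc}$, so that $\Delta z=W\xi+O(\epsilon)$. For $b\neq a$ we have $\zeta_b=O(\theta)$, so Step 3 and (S.7) give $(\Delta z)_b=O(\epsilon/\theta)$. By (S.6), $\Delta z=O(\epsilon/\theta^2)$, and then $\Delta y=O(\epsilon/\theta^2)$ by (S.7). This proves Theorem 2. ∎

For Corollary 1, the minimizer satisfies $\|\bar\Gamma-\Gamma\|\le2\|\widehat\Gamma-\Gamma\|$. Apply Theorem 2 and (S.1) when $p\le n$. For $p>n$ the bound is trivial. ∎

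### S3. Proof of Theorem 1

(a) If $|N(a)|\le1$, the vector $w$ in (2.2) is supported in one domain. The matrices $\Omega_t^*$ then have cross part $\Omega^\times$, and they are distinct because $x\ne0$.

If $a$ is isolated, then $w=0$. Apply Proposition 1(b) with $v=e_j+e_i$, where $j\in B_a$ and $i\notin B_a$ has fewer than $s$ cross edges. This adds exactly the cross edge $ij$.

(b), (c) Let $\Omega'\in\mathcal C_s$ be equivalent to $\Omega$. Take $\theta=1$ and $r$ large enough for both matrices. There are finitely many supports for $u$, so regularity gives (3.1) for some $\gamma>0$. Apply Theorem 2 with $\Gamma'=\Gamma$.

(d) By Proposition 1(a), an equivalent matrix is $\Theta+U'U'^\top$. If it is in $\mathcal C_s$, then $U_1'U_2'^\top=U_1U_2^\top$ by (b). This product has rank two by regularity. Hence $U_1'=U_1\Lambda$ and $U_2'=U_2\Lambda^{-\top}$ for an invertible $\Lambda$, and we take $P=\Lambda\Lambda^\top$. The converse follows from Proposition 1(a). ∎

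### S4. Subcompositions and proof of Corollary 2

For a set $T$ of taxa, let $T_a=T\cap B_a$ and $\Omega^{[T]}=(\Sigma_{TT})^{-1}$. Note that $G_T\Gamma_{TT}G_T=G_T\Sigma_{TT}G_T$.

**Lemma 1.** *Assume Condition 1.*

*(a) If $T\supseteq S$, then $\Omega^{[T]}$ has cross part $(\Omega^\times)_{TT}$ and eigenvalues in $[1/(r|T|),r]$. Moreover, $(\Omega^{[T]}\Sigma_{Ti})_l=0$ whenever $l\in T$ and $i$ lie in different domains.*

*(b) The rows of $\Sigma_{aa}^{-1}\Sigma_{a,-a}$ outside $S$ vanish, and $|\sigma_{ij}|\le r^2ks\theta$ for $i,j$ in different domains.*

*Proof.* The matrices $\Omega_{TT^c}$ and $\Omega_{T^cT^c}$ are block diagonal with respect to domains. Part (a) follows from $I/r\preceq\Sigma_{TT}\preceq r|T|I$ and the identities
$$\Omega^{[T]}=\Omega_{TT}-\Omega_{TT^c}\Omega_{T^cT^c}^{-1}\Omega_{T^cT},\qquad\Omega^{[T]}\Sigma_{TT^c}=-\Omega_{TT^c}\Omega_{T^cT^c}^{-1}.$$
For (b), use
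$$\Sigma_{aa}^{-1}\Sigma_{a,-a}=-\Omega_{a,-a}\Omega_{-a,-a}^{-1}.\tag{S.8}$$
The entries of $\Sigma_{aa}$ and $\Omega_{-a,-a}^{-1}$ are bounded by $r$, and $\Omega_{a,-a}$ has at most $ks$ nonzero entries. ∎

**Lemma 2.** *Assume Conditions 1–2 and $\delta(H)\ge1$. Let $A\supseteq S$ with $|A|\le2k$. For $o\in B_a\setminus A$, put $\kappa_o=1-\Sigma_{oA_a}\Sigma_{A_aA_a}^{-1}\mathbf 1$, and let $\kappa_*=\gamma/(2r\sqrt{2k})$.*

*(a) Each domain contains a taxon $o\notin A$ with $|\kappa_o|\ge\kappa_*$.*

*(b) Let $T\supseteq A$ with $|T|\le2k+d+2$, and suppose that each $T_a\setminus A$ contains a taxon with $|\kappa_o|\ge\kappa_*/2$. Then $\Omega^{[T]}$ satisfies (3.1), with $1/C$ in place of $\gamma$, for all $h$-sparse $u$ supported in $A$.*

*Proof.* (a) Let $y=\Sigma_{A_aA_a}^{-1}\mathbf 1$, extended by zeros. Then $\|y\|\ge1/(r\sqrt{2k})$. The vector $\mathbf 1-\Sigma_{aa}y$ vanishes on $A_a$ and has entries $\kappa_o$ elsewhere. Since $G_{aa}\mathbf 1=0$, Condition 2(ii) gives
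$$2\max_o|\kappa_o|\ge\|G_{aa}\Sigma_{aa}y\|_\infty\ge\gamma\|y\|.$$

(b) Let $D=T_a\setminus A$ and $x=\Omega^{[T]}_{aa}\mathbf 1$. Taxa in $D$ have no cross edges, so the rows of $\Omega^{[T]}_{aa}$ and $\Sigma_{T_aT_a}^{-1}$ indexed by $D$ agree. Block elimination gives
$$x_D=(\Sigma_{DD}-\Sigma_{DA_a}\Sigma_{A_aA_a}^{-1}\Sigma_{A_aD})^{-1}\kappa_D,$$
and therefore $\|x_D\|\ge\kappa_*/(2r|T|)$.

Let $v=W_a\xi-u$, with $W$ formed from $\Omega^{[T]}$. Then $v_D=\xi_ax_D/\sqrt{|T_a|}$, so $|\xi_a|\le C\|v\|$. Condition 2(i) now gives
$$\gamma\theta\|\xi_{N(a)}\|/\sqrt{|T|}\le\|v\|+r|\xi_a|\le C\|v\|.\qquad∎$$

*Proof of Corollary 2.* Fix $i,j$ and let $A=S(\Omega)\cup S(\Omega')$. Let $T$ consist of $A$, the taxa $i,j$, and one taxon per domain from Lemma 2(a). By Lemmas 1 and 2, Theorem 2 applies to $\Omega^{[T]}$ and $\Omega'^{[T]}$ with constants independent of $p$ and $\theta$. The corresponding $\epsilon$ is at most $|T|\,\|\Gamma'-\Gamma\|_{\max}$. Inverting the two well-conditioned matrices bounds $|\sigma'_{ij}-\sigma_{ij}|$ as claimed. The risk bound follows from (S.1), and is trivial if $\log p>n$. ∎

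### S5. Proof of Theorem 3

Let $\mathcal E=\{\|\widehat\Gamma-\Gamma\|_{\max}\le\lambda\}$. The constants in Parts 1–3 do not depend on $\nu$, which we choose small enough at the end of Part 3.

Fix $a$. For $j\notin B_a$, define
$$b_j=\Sigma_{aa}^{-1}\operatorname{Cov}(Y_a,Z_j),\qquad\phi_j=\mathbf 1^\top b_j .$$
By Lemma 1(b), $b_j$ is supported on $S_a$. Also $\Gamma_{aj}=G_{aa}\Sigma_{aa}b_j$ and $\|\Gamma\|_{\max}\le4r$. Since $b_j^\top\Sigma_{aa}b_j\le\operatorname{Var}(Z_j)\le4r$, we have $\|b_j\|\le2r$.

We first show that, for every $v\in\mathbb R^{B_a}$,
$$\|\Omega_{-a,a}v\|\le(r^2k/\gamma)\max_{j\notin B_a}|b_j^\top v|.\tag{S.9}$$
Let $f=\Sigma_{-a,a}\Sigma_{aa}^{-1}v$, so that $b_j^\top v=(Gf)_j$. By Lemma 1(b), $f_c=\Sigma_{cc}y_c$ for each $c\ne a$, with $y_c$ supported on $S_c$. Condition 2(ii) gives $\|y_c\|\le\max_j|b_j^\top v|/\gamma$, so $\|f\|_\infty\le r\sqrt k\max_j|b_j^\top v|/\gamma$.

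The vector $q=\Omega_{-a,a}v$ is $k$-sparse, and $f=-\Omega_{-a,-a}^{-1}q$ by (S.8). Hence $\|q\|^2/r\le-q^\top f\le\sqrt k\,\|q\|\,\|f\|_\infty$, which proves (S.9). Taking $v=\mathbf 1$ and using Condition 2(i) in a neighboring domain gives
$$\max_j|\phi_j|\ge\theta/C.\tag{S.10}$$

**Part 1: $\widehat S\subseteq S$ on $\mathcal E$.** Let $\widehat u$ be an accepted solution of (2.3), and let $\bar u$ keep its $k$ largest entries. The vector $y=b_j-\rho b_l-\bar u$ is $2k$-sparse. Since $\mathbf 1^\top\widehat u=0$,
$$G_{aa}\Sigma_{aa}y=(\Gamma_{aj}-\rho\Gamma_{al}-\Gamma_{aa}\widehat u)+G_{aa}\Sigma_{aa}(\widehat u-\bar u).$$
The two terms have sup-norm at most $2\lambda_1$ and $2r\lambda_2$. So $\|y\|\le\lambda_3$ by Condition 2(ii). For $i\notin S$, either $|\widehat u_i|=|y_i|\le\lambda_3$, or $i$ is not among the $k$ largest entries and $|\widehat u_i|\le\lambda_2\le\lambda_3$.

**Part 2: $S\subseteq\widehat S$ on $\mathcal E$.** Let $l$ maximize $|\phi_l|$, and for each $j$ put $\rho_j=\phi_j/\phi_l$. The vector $u^*=b_j-\rho_jb_l$ sums to zero, is supported on $S_a$, and has $\ell_1$-norm at most $4r\sqrt k$. It satisfies $\Gamma_{aa}u^*=\Gamma_{aj}-\rho_j\Gamma_{al}$. It is therefore feasible in (2.3) at a grid point $\rho$ within $\lambda$ of $\rho_j$.

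Let $\widehat u$ be the solution at that grid point and $v=\widehat u-u^*$. Then $\mathbf 1^\top v=0$ and $\|\Gamma_{aa}v\|_\infty\le3\lambda_1$. Minimality of $\|\widehat u\|_1$ gives $\|v\|_1\le2\sqrt k\|v\|$. Hence
$$\|v\|_1^2\le4kr\,v^\top\Gamma_{aa}v\le12kr\lambda_1\|v\|_1,$$
so $\|v\|_1\le\lambda_2$ and $\widehat u$ is accepted.

Suppose that $i\in S_a\setminus\widehat S$. Then $|u^*_i|\le\lambda_2+\lambda_3$ for every $j$. With $\pi=(b_l)_i/\phi_l$, this says that $b_j^\top(e_i-\pi\mathbf 1)=O(\lambda)$ for every $j$. By (S.9),
$$\Omega_{-a,i}-\pi\Omega_{-a,a}\mathbf 1=O(\lambda).$$
The vector $\Omega_{-a,i}$ is $s$-sparse, so Condition 2(i) in a neighboring domain gives $\pi=O(\lambda/\theta)$. Since $\Omega_{-a,a}\mathbf 1=O(\theta)$, we obtain $\Omega_{-a,i}=O(\nu\theta)$. For small $\nu$, this contradicts Condition 3.

**Part 3: the reference taxa.** Work on $\mathcal E$, and use the notation of Lemma 2 with $A=S$. Let $v_o$ be defined like $\widehat v_o$, with $\Gamma$ in place of $\widehat\Gamma$. On vectors supported on $S_a\cup\{o\}$ that sum to zero, the quadratic form $\Gamma$ has eigenvalues between $1/r$ and $r(k+1)$. So $v_o=O(1)$ and $\widehat v_o=v_o+O(\lambda)$.

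The first-order condition says that $\Sigma v_o$ equals a constant $\mu_o$ on $S_a$. For $y=\Sigma_{S_aS_a}^{-1}\mathbf 1$, computing $y^\top\Sigma v_o$ in two ways gives $\mu_o\mathbf 1^\top y=-\kappa_o$. Therefore
$$\widehat v_o^\top\widehat\Gamma e_j=v_o^\top\Sigma_{aa}b_j+O(\lambda)=-\kappa_o\phi_j/(\mathbf 1^\top y)+O(\lambda).$$
Here $0<\mathbf 1^\top y\le rk$. By (S.10) and Lemma 2(a), the maximizer in Step 2 has $|\kappa_{o_a}|\ge\kappa_*-O(\nu)\ge\kappa_*/2$ for small $\nu$. We now fix $\nu$.

**Part 4: the fit.** Condition on the first half of the sample, and assume $\mathcal E$. Put $\epsilon=\|\widetilde\Gamma_{TT}-\Gamma_{TT}\|$, $\epsilon'=\|\widetilde\Gamma-\Gamma\|_{\max}$ and $\Delta=\check\Omega-\Omega^{[T]}$. By Lemma 1(a), $\Omega^{[T]}$ is feasible in Step 3, so $\|G_T(\check\Omega^{-1}-\Sigma_{TT})G_T\|\le2\epsilon$. Lemma 2(b) and Theorem 2 give
$$\Delta^\times=O(\epsilon),\qquad\text{and}\qquad\Delta=O(\epsilon/\theta^2)\ \text{ if }\delta(H)\ge2.\tag{S.11}$$
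Because $|T|\le k+d$ and the halves are independent, (S.1) gives $\mathbb E\epsilon\le Cn^{-1/2}$ and $\mathbb P(\epsilon>t)\le Ce^{-nt^2/C}$ for $t\le1$.

If $n\ge C\theta^{-2}\log p$, a union bound gives
$$\mathbb P(\mathcal E^c)\le Ce^{-n\theta^2/C}\le C/(\theta\sqrt n).$$
The loss in part (a) is always at most $2\theta$. These facts and Condition 3 prove part (a).

**Part 5: the extension.** Let $\delta(H)\ge2$, and suppose that $\epsilon/\theta^2$ is below a small constant. For $i\in B_a$, note that $V_i=Y_i-Y_{o_a}$. Put $f_i=(\operatorname{Cov}(V_l,V_i))_{l\in T}$ and $\beta_i=(\operatorname{Cov}(Y_{o_c},V_i))_{c\le d}$. Then $\operatorname{Cov}(Y_T,V_i)=f_i+R_T\beta_i$, and (2.4) is an identity for the population quantities.

By Lemma 1(a), $\Omega^{[T]}\operatorname{Cov}(Y_T,V_i)$ vanishes outside $B_a$. By Lemma 1(b), the entries of $\operatorname{Cov}(Y_T,V_i)$ outside $B_a$ are $O(\theta)$. So (S.11) gives
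$$\{\check\Omega(\widetilde f_i+R_T\beta_i)\}_{T\setminus B_a}=O(\epsilon')+\{\Delta\operatorname{Cov}(Y_T,V_i)\}_{T\setminus B_a}=O(\epsilon'+\epsilon/\theta).$$
For $b\ne a$, Lemma 2(b) and (S.11) give
$$\|(\check\Omega R_T\xi)_b\|\ge C^{-1}(|\xi_b|+\theta\|\xi_{N(b)}\|)-C\epsilon\theta^{-2}|\xi_b|-C\epsilon\|\xi\| .$$
Summing over $b\ne a$ shows that the design matrix in Step 4 has smallest singular value at least $\theta/C$. Hence $\widehat\beta_i-\beta_i=O(\epsilon'/\theta+\epsilon/\theta^2)$ for all $i$. Since $\check\Omega^{-1}-\Sigma_{TT}=O(\epsilon/\theta^2)$,
$$\|\widehat\Sigma-\Sigma\|_{\max}\le C(\epsilon'/\theta+\epsilon/\theta^2).$$
By truncation the loss is always at most $2r$, so this bound also holds when $\epsilon/\theta^2$ is not small. Taking expectations and adding $2r\,\mathbb P(\mathcal E^c)$ proves part (b) for $n\ge C\theta^{-2}\log p$. For smaller $n$, $\psi_n\ge1/C$ and the claim is trivial. ∎

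### S6. Proof of Theorem 4

All means are zero. Let $\Sigma_*=I+RR^\top$ and $D=\Sigma_*^{-1}$, and define $\|A\|_*=\|\Sigma_*^{1/2}A\Sigma_*^{1/2}\|_F$. Then $\|A\|_*\le2\sum_{ij}|A_{ij}|$.

If $\Omega$ and $\Omega'$ are within $1/2$ of $D$ in this norm, then $\Omega\preceq3I/2$, $\Sigma\preceq2\Sigma_*$, and
$$\|\Sigma'-\Sigma\|_{\max}\le8\|\Omega'-\Omega\|_*,\qquad \mathrm{KL}\{N(0,\Sigma')\,\|\,N(0,\Sigma)\}\le C\|\Omega'-\Omega\|_*^2.\tag{S.12}$$
The first bound follows from $\Sigma'-\Sigma=\Sigma'(\Omega-\Omega')\Sigma$. The second follows from the Gaussian formula for the divergence, since the eigenvalues of $\Omega\Sigma'$ lie in $[1/3,3]$.

**A base point.** Let $M$ be the adjacency matrix of a matching with $h+1$ edges between each pair of domains adjacent in $H$, and no other edges. It involves at most $k$ taxa. Put $\eta=1/(512k^2)$, $\varrho=1/(128k)$ and $\Omega_0=D+\eta\theta M$, so that $\|\Omega_0-D\|_*\le\varrho/2$.

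Every $\Omega$ with cross part $\eta\theta M$ and $\|\Omega-D\|_*\le\varrho$ belongs to $\mathcal V_H$. Conditions 1 and 3 are immediate. Condition 2(i) holds because the vectors $w_{ab}$, $b\in N(a)$, have disjoint supports of size $h+1$ and nonzero entries $\eta\theta$. For Condition 2(ii), a $2k$-sparse $y$ has a zero coordinate, so $\|G_{aa}y\|_\infty\ge\|y\|_\infty/2$. As $G_{aa}(\Sigma_*)_{aa}=G_{aa}$, (S.12) gives
$$\|G_{aa}\Sigma_{aa}y\|_\infty\ge\Big(\frac1{2\sqrt{2k}}-16\varrho\sqrt{2k}\Big)\|y\|=\frac{\|y\|}{4\sqrt{2k}}\ge\gamma\|y\|.$$

For $\Omega_0$ and a domain $a$, the quantities in Proposition 1(b) are
$$x=D\mathbf 1_{B_a},\qquad m=x^\top\Sigma_*x=p_a/(1+p_a)\in[1/2,1],\qquad\|w\|_1\le k\eta\theta .$$
Below, $\tau>0$ is at most a small constant depending on $k$. All matrices constructed are then within $\varrho$ of $D$.

**Perturbing a load variance.** Choose $a$ of minimum degree and let $t=1+\tau$. Let $\Omega_t^*$ be given by (2.2), starting from $\Omega_0$. Let $\Omega_t\in\mathcal V_H$ be $\Omega_t^*$ with its cross part reset to $\eta\theta M$. Then $\|\Omega_t-\Omega_t^*\|_*\le8k^2\eta^2\theta^2\tau$, and $\Omega_t=\Omega_t^*$ if $\delta(H)=1$.

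Since $\Omega_t^*$ is equivalent to $\Omega_0$, (S.12) bounds the divergence between the laws of the compositional samples under $\Omega_t$ and $\Omega_0$ by $Cn\theta^4\tau^2$. It is zero if $\delta(H)=1$.

To separate the covariances, let $\Omega^\circ=\Omega_0+m^{-1}(t^2-1)xx^\top$. We have $\Sigma_0x=\mathbf 1_{B_a}-\Sigma_0w$, whose entries in $B_a$ are at least $1-4k\eta\ge1/2$. Also $x^\top\Sigma_0x\le2m$. For $i\in B_a$ and $\tau\le1/6$, the Sherman–Morrison formula gives
$$(\Sigma_0-\Sigma^\circ)_{ii}\ge\frac{(t^2-1)/4}{1+2(t^2-1)}\ge\frac\tau4 .$$
By (S.12), $\|\Sigma_t-\Sigma^\circ\|_{\max}\le64k^2\eta^2\tau\le\tau/8$. Thus $\|\Sigma_t-\Sigma_0\|_{\max}\ge\tau/8$.

Le Cam's two-point method (Tsybakov, 2009, Chapter 2) now gives the lower bound $1/C$ if $\delta(H)=1$. In general, taking $\tau$ to be a small multiple of $\min\{1,\theta^{-2}n^{-1/2}\}$ gives a lower bound of that order.

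**Perturbing a load–taxon covariance.** Take $a=1$ and fix an unmatched taxon $o\in B_1$. For each other unmatched $i\in B_1$, put $v_i=e_i-e_o$ and $P_i=I+\tau\mathbf 1_{B_1}v_i^\top$. Since $GP_i=G$, the matrix
$$\Omega_i^*=P_i^{-\top}\Omega_0P_i^{-1}=\Omega_0-\tau\{v_i(x+w)^\top+(x+w)v_i^\top\}+\tau^2m\,v_iv_i^\top$$
is equivalent to $\Omega_0$.

The matrix $\Omega_i=\Omega_i^*+\tau(v_iw^\top+wv_i^\top)$ has cross part $\eta\theta M$, so it belongs to $\mathcal V_H$. Moreover, $\|\Omega_i-\Omega_i^*\|_*\le8k\eta\theta\tau$. The divergence between the compositional samples under $\Omega_i$ and $\Omega_0$ is therefore at most $Cn\theta^2\tau^2$.

Because $\Omega_0v_i=v_i$,
$$\Sigma_i^*=\Sigma_0+\tau(\mathbf 1_{B_1}v_i^\top+v_i\mathbf 1_{B_1}^\top)+2\tau^2\mathbf 1_{B_1}\mathbf 1_{B_1}^\top .$$
For $i\ne j$, the $(i,i)$ entries of $\Sigma_i^*$ and $\Sigma_j^*$ differ by $2\tau$. By (S.12), $\|\Sigma_i-\Sigma_i^*\|_{\max}\le64k\eta\tau\le\tau/2$. So the matrices $\Sigma_i$ are at least $\tau$ apart.

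There are $L\ge p_1-k-1\ge14$ of them, and $\log L\ge(\log p)/C$. Take $\tau$ to be a small multiple of $\min\{1,\theta^{-1}\sqrt{(\log p)/n}\}$, so that each divergence is at most $(\log L)/10$. Fano's inequality gives a lower bound of order $\tau$. The larger of the two lower bounds is at least $\psi_n/C$. ∎
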